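# Inheritance and Summation in Qualitative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

System $Z^+$ ranks a world by the worst default that it falsifies, and so blocks inheritance across exceptional subclasses. Its best-known ranked competitors add up penalties instead. We derive summation from postulates that involve no arithmetic. Consider any system that totally preorders the worlds of every finite consistent database, strict background knowledge allowed, so as to accept its defaults. Suppose that it is invariant under renaming, is unaffected by exceptions to unrelated defaults, and treats a choice among indistinguishable cases alike as background and as evidence. We prove that each of its orders is a sum of scores of individual defaults, that is, a c-representation. Under two more postulates, both satisfied by $Z^+$, we determine all such systems: the penalty of a default is a fixed function, valued in an ordered group, of its strength and the rank of its antecedent. Under the numerical form of the postulates, the least admissible integer-valued system is given by the recursion of system $Z^*$. For databases without strengths, one further ceteris paribus postulate leaves only lexicographic closure.

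## 1 Introduction

System $Z^+$ [Goldszmidt and Pearl, 1991] charges each world for the most serious default that it falsifies. Once one default is given up, others of no greater priority can be falsified at no cost. Told that birds fly and have wings, and that penguins are birds that do not fly, it cannot conclude that penguins have wings.

Tan [1994] addressed this by imposing ceteris paribus conditions between worlds and taking the least ranking that meets them. Tan remarked that these conditions bring in a kind of summation. Summation is explicit in the maximum entropy system $Z^*$ [Goldszmidt et al., 1993], in lexicographic closure [Benferhat et al., 1993, Lehmann, 1995], and in c-representations [Kern-Isberner, 2000]. It is known that suitably chosen sums give inheritance [Kern-Isberner et al., 2020]. This leaves the converse questions. Must a ranked system with inheritance add? What are all the ways of repairing $Z^+$, and which is the least committed?

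We answer these questions for systems that assign a total preorder to every finite consistent database with strict background knowledge. Apart from Inheritance itself, every qualitative postulate that we use is a property of $Z^+$.

1. Three postulates, *Symmetry*, *Inheritance* and *Cases*, force summation (theorem 1).
2. If *Parsimony* is added and Cases is strengthened to *Conservation*, the systems are exactly those of the form
$$\kappa(\omega)=\sum_{\varphi\xrightarrow{\delta}\psi\ \text{falsified by}\ \omega}\pi\big(\kappa(\varphi),\delta\big),\qquad \pi(x,\delta)>x,$$
where one function $\pi$, valued in an ordered abelian group, serves for all databases (theorem 3).
3. Among admissible integer-valued systems that satisfy the numerical form of these postulates, there is a least one. It has $\pi(x,\delta)=x+\delta+1$ (theorem 4).
4. When all strengths are 0, lexicographic closure is the only system in the family in which a redundant default leaves alone the comparisons between worlds that agree on it (theorem 5).

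Section 2 fixes the setting and shows that ceteris paribus conditions alone do not secure inheritance. Section 3 derives summation, and section 4 gives the classification. Earlier work is discussed in section 5. The proofs are in the appendix.

## 2 Default Systems

A world *verifies* the default $\varphi\xrightarrow{\delta}\psi$ if it satisfies $\varphi\wedge\psi$, and *falsifies* it if it satisfies $\varphi\wedge\neg\psi$. The *status* of a default at a world is verified, falsified or neither. Two worlds *agree* on a default if it has the same status at both. We allow strict background knowledge, whose models are the worlds, and we identify a formula with its set of worlds.

**Definition 1 (Database)** *A database $K=(\Omega,\Delta)$ consists of a finite nonempty set $\Omega$ of worlds and a finite set $\Delta$ of defaults. Each default $d$ has a strength $\delta_d\in\mathbb N=\{0,1,\dots\}$ and disjoint sets $V_d,F_d\subseteq\Omega$ of verifiers and falsifiers. The database is **flat** if all strengths are 0.*

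Every such structure can be written in a propositional language. Distinct defaults may be logically equivalent, and an omitted strength is 0. We write $F[\omega]$ for the set of defaults falsified by $\omega$.

By an *order* we mean a total preorder $\preceq$ on $\Omega$, with strict part $\prec$ and ties $\sim$. Lower worlds are more believable, and $\beta$ is concluded from evidence $\alpha$ if it holds in all minimal $\alpha$-worlds. For a function $\kappa$ on $\Omega$, put $\kappa(X)=\min_{\omega\in X}\kappa(\omega)$, with $\kappa(\emptyset)=\infty$.

**Definition 2 (Admissibility)** *An order **accepts** $d$ if some verifier of $d$ is strictly below all its falsifiers. A ranking $\kappa:\Omega\to\mathbb N$ with minimum 0 is **admissible** if $\kappa(F_d)>\kappa(V_d)+\delta_d$ for all $d$. A database is **consistent** if it has an admissible ranking or, equivalently, an order that accepts all its defaults.*

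We use the familiar toleration test in the following form. A database is consistent if and only if its defaults can be listed so that each has a verifier falsifying only earlier ones. (Given $\kappa$, list them by increasing $\kappa(V_d)$. Given a list, rank a world by a large multiple of the last position it falsifies.) Hence adding worlds preserves consistency. Also, a consistent database has a *normal* world, one that falsifies nothing.

**Definition 3 (System)** *A system assigns to every consistent database $K$ an order $\preceq_K$ that accepts all the defaults of $K$.*

System $Z^+$ uses the least admissible ranking $\kappa^+$. It is the unique solution of
$$\kappa(\omega)=\max_{d\in F[\omega]}\big(\kappa(V_d)+\delta_d+1\big),\tag{1}$$
where the empty maximum is 0 [Goldszmidt and Pearl, 1991].

Tan's *cp-conditions* concern a nonempty set of defaults that are all verified by $\omega$ and falsified by $\nu$. If $\omega$ and $\nu$ agree on the remaining defaults, then $\kappa(\nu)-\kappa(\omega)$ must exceed the largest strength in the set. The ranking $\bar\kappa$ is the least admissible ranking that meets these conditions [Tan, 1994].

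Take the penguin database $\{b\to f,\ p\to b,\ p\to\neg f,\ b\to w\}$ and add "winged things are typically light", $w\to l$. Table 1 shows four penguin worlds. Its last two columns are explained in section 4.

Table 1: Ranks of four penguin worlds.

| World | Falsifies | $\kappa^+$ | $\bar\kappa$ | $\kappa^*$ | Lexicographic |
|---|---|---|---|---|---|
| $bp\bar f wl$ | $b\to f$ | 1 | 1 | 1 | 1 |
| $bp\bar f\bar w l$ | $b\to f,\ b\to w$ | 1 | 1 | 2 | 2 |
| $bp\bar f w\bar l$ | $b\to f,\ w\to l$ | 1 | 2 | 2 | 2 |
| $bpfwl$ | $p\to\neg f$ | 2 | 2 | 2 | $t$ |

The first two worlds disagree on $w\to l$, and no cp-condition pushes the second one up. So $\bar\kappa$ no longer concludes that penguins have wings. The same happens with $\top\to w$ in place of $b\to w$, although the last two defaults then share no atom with the first three. This leads us to postulate inheritance directly and ask what it entails.

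## 3 Inheritance and Summation

An *isomorphism* of databases is a pair of bijections, one of worlds and one of defaults, that preserves statuses and strengths. The *product* $K\otimes L$ is the union of two databases written in disjoint languages. Its worlds are pairs of worlds, and each default is evaluated in its own coordinate. Products of consistent databases are consistent. The *restriction* $K|X$ adds $X\subseteq\Omega$ to the background knowledge: it keeps all the defaults and deletes the worlds outside $X$.

**Definition 4 (Indistinguishable Cases)** *The cells of a partition of $\Omega$ are **indistinguishable cases** if, for every default $d$ and any two cells, some automorphism of $K$ fixes $d$ and maps the first cell onto the second.*

An atom that occurs nowhere in a database gives two such cases. For another example, take the defaults "Tweety flies", "Opus flies", "the elder of the two sings" and "the younger sings". The cases are that Tweety is the elder and that Opus is. Exchanging "elder" with "younger" swaps the cases and fixes the first two defaults. Exchanging the names swaps the cases and fixes the last two.

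Under any order invariant under automorphisms, each case contains a minimal world and a minimal verifier of every default, since an automorphism will move one there. Applying this to $\kappa^+$ shows that the restriction of a consistent database to a case is consistent.

**Definition 5 (Postulates)** *A system satisfies*

- ***Symmetry** if isomorphisms of databases preserve its orders;*
- ***Inheritance** if $(\omega,\lambda)\preceq_{K\otimes L}(\nu,\lambda)$ holds exactly when $\omega\preceq_K\nu$;*
- ***Cases** if $\preceq_{K|X}$ is the restriction of $\preceq_K$ whenever $X$ is a cell of a partition into indistinguishable cases;*
- ***Parsimony** if $F[\omega]\subseteq F[\nu]$ implies $\omega\preceq_K\nu$.*

Inheritance says that learning $\lambda$, however exceptional, changes no conclusion on an unrelated subject. It is the syntax splitting postulate of Kern-Isberner et al. [2020], stated for orders.

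Background knowledge and evidence generally have different effects, because conditioning on a fact can upset the defaults. Conditioning on an indistinguishable case cannot do so. Under every symmetric probability distribution, the case is independent of the status of each default. Cases asks that such a fact have the same effect in either role.

Parsimony is a form of maximal ignorance: only falsified defaults make a world surprising.

**Theorem 1 (Summation)** *Suppose that a system satisfies Symmetry, Inheritance and Cases. Then for every consistent $K$ there are integers $\eta_d^+,\eta_d^-$ such that $\preceq_K$ is the order of the function*
$$\omega\mapsto\sum_{d:\ \omega\in V_d}\eta_d^+\ +\sum_{d:\ \omega\in F_d}\eta_d^-.$$
*If the system also satisfies Parsimony, we may take $\eta_d^+=0$ and $\eta_d^-\ge0$ for all $d$.*

After shifting and scaling, this function is an admissible ranking of the form that Kern-Isberner calls a c-representation.

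The proof extends the example of Tweety and Opus. Apply $K$ to $m$ unrelated individuals, and let each default refer to them by its own set of aliases. The possible keys to the aliases are indistinguishable cases. It follows that only the *number* of individuals who verify or falsify each default can matter. Inheritance turns this into the cancellation condition for an additive representation.

There is a converse. Call two defaults *alike* if they have the same strength, the same number of verifiers and the same number of falsifiers.

**Theorem 2 (Realization)** *Let $\eta_d\in\mathbb N$ be equal on alike defaults of $K$, and suppose that the order of $\sum_{d\in F[\omega]}\eta_d$ accepts all the defaults. Then some system satisfying Symmetry, Inheritance, Cases and Parsimony assigns this order to $K$.*

So when no two defaults are alike, the four postulates permit exactly the orders of c-representations with non-negative penalties for falsification. The next statement shows that Cases holds in both the possibilistic and the probabilistic approach, and that it cannot be omitted.

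**Proposition 1 (The Role of Cases)** *(a) $Z^+$ satisfies Symmetry, Cases and Parsimony. (b) The limiting maximum entropy system satisfies Symmetry, Inheritance and Cases. (c) Some system satisfies Symmetry, Inheritance and Parsimony but violates the conclusion of theorem 1.*

## 4 Conservative Systems

Theorem 1 does not say where the penalties come from. To determine this we use a stronger property of $Z^+$.

**Definition 6 (Conservation)** *A set $X\subseteq\Omega$ is **harmless** if it contains a $\preceq_K$-minimal world and a $\preceq_K$-minimal verifier of each default. A system satisfies **Conservation** if $\preceq_{K|X}$ is the restriction of $\preceq_K$ for every harmless $X$.*

A fact is thus harmless if it is not disbelieved, either outright or given the antecedent of any default. Conditioning on it leaves every default accepted and every antecedent as believable as before. Conservation says that nothing more should then be done. Given Symmetry, indistinguishable cases are harmless, so Conservation implies Cases. System $Z^+$ satisfies Conservation, because the restriction of $\kappa^+$ to a harmless set still solves (1).

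Ranks may now lie in any nontrivial totally ordered abelian group $\Gamma$, so one penalty may be infinitely larger than another.

**Definition 7 (System $Z^\pi$)** *A **penalty rule** is a function $\pi:\Gamma_{\ge0}\times\mathbb N\to\Gamma$ with $\pi(x,\delta)>x$. System $Z^\pi$ orders the worlds by the solution $\kappa^\pi:\Omega\to\Gamma_{\ge 0}$ of*
$$\kappa(\omega)=\sum_{d\in F[\omega]}\pi\big(\kappa(V_d),\delta_d\big).\tag{2}$$

Lemma 2 shows that (2) has exactly one solution on each consistent database, and constructs it one default at a time. The rule need not be monotone. Since $d$ is accepted, $\kappa(V_d)$ is the rank of its antecedent.

**Theorem 3 (Classification)** *A system satisfies Symmetry, Inheritance, Parsimony and Conservation if and only if it is $Z^\pi$ for some penalty rule $\pi$.*

The rest of the database therefore affects the penalty of a default through one quantity only, the rank of its antecedent. All penalties are strictly positive, so $F[\omega]\subsetneq F[\nu]$ implies $\omega\prec\nu$. Ceteris paribus preferences thus hold between defaults that share atoms, although Inheritance speaks only of disjoint languages.

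To ask for a least ranking, as $Z^+$ and $\bar\kappa$ do, we need the postulates in numerical form.

**Definition 8 (Regular Rankings)** *Let each consistent $K$ be assigned a function $\kappa_K:\Omega\to\Gamma$ with minimum 0 whose order accepts all the defaults. The assignment is **regular** if*

- *(R1) isomorphisms preserve ranks;*
- *(R2) $\kappa_{K\otimes L}(\omega,\lambda)=\kappa_K(\omega)+\kappa_L(\lambda)$;*
- *(R3) $F[\omega]\subseteq F[\nu]$ implies $\kappa_K(\omega)\le\kappa_K(\nu)$;*
- *(R4) $\kappa_{K|X}$ is the restriction of $\kappa_K$ for every harmless $X$.*

Condition (R2) is the usual independence of ranking functions, required only for disjoint languages.

**Theorem 4 (Maximal Ignorance)** *The regular assignments of admissible integer rankings are exactly the $\kappa^\pi$ with $\pi:\mathbb N^2\to\mathbb N$ and $\pi(x,\delta)>x+\delta$. The assignment $\kappa^*$ given by $\pi(x,\delta)=x+\delta+1$ is least among them, at every world of every consistent database.*

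The least committed regular repair of $Z^+$ is therefore obtained by replacing the maximum in (1) with a sum. Every ranking in theorem 4 meets the cp-conditions, since each penalty exceeds the strength of its default. Hence $\kappa^+\le\bar\kappa\le\kappa^*$. In table 1 the two penguin defaults have penalty 2 and the others have penalty 1, so $\kappa^*$ concludes that penguins have wings.

Finally, consider systems defined on flat databases only. The *level* of a default is $z(d)=\kappa^+(V_d)$. *Lexicographic closure* counts the defaults that a world falsifies at each level. It prefers the world with the smaller count at the highest level where the counts differ.

**Definition 9 (Redundancy)** *A default $d$ is **redundant** in $K$ if every order that accepts the other defaults accepts $d$. A system satisfies **Redundancy** if deleting a redundant default never changes the comparison between two worlds that agree on it.*

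On flat databases $Z^+$ ignores redundant defaults altogether. Redundancy asks for this only ceteris paribus.

**Theorem 5 (Lexicographic Closure)** *On flat databases, lexicographic closure is the only system that satisfies Symmetry, Inheritance, Parsimony, Conservation and Redundancy.*

None of these postulates mentions levels or counting. As a system $Z^\pi$, lexicographic closure gives $d$ the penalty $t^{z(d)}$, with $t$ infinitely large. Table 1 shows that it differs from $\kappa^*$.

## 5 Related Work

The closest result is Kern-Isberner's characterization of c-representations [Kern-Isberner, 2000, theorem 9]. It shows that a ranking is a sum of scores exactly when it is *conditionally indifferent*. For finite ranks this means that two equally long lists of worlds have the same total rank whenever they verify and falsify each default equally often. That principle already speaks of sums of ranks within one database. Lemma 1 derives its qualitative form from Symmetry and Cases.

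Kern-Isberner et al. [2020] introduced syntax splitting for inference from defaults and proved it for suitably selected c-representations. Heyninck et al. [2022] proved it for lexicographic closure. Invariance properties related to Symmetry are studied by Heyninck et al. [2025]. These papers show that given systems have given properties. To our knowledge, the derivation of summation in theorem 1 and the classification in theorem 3 are new.

The two distinguished systems are not new. On flat databases in which each default is the only one falsified by some world, the recursion for $\kappa^*$ is that of system $Z^*$ [Goldszmidt et al., 1993]. Bourne and Parsons [1999] treat maximum entropy with strengths, and the minimal core c-representations of Wilhelm et al. [2024] are a related construction. We apply the recursion to all consistent databases, and do not claim that it always agrees with maximum entropy. Lehmann [1995] motivated lexicographic closure by informal principles and observed its sensitivity to redundant defaults. Booth [2000] reconstructed it as a revision process. Ranks in ordered groups appear in [Weydert, 1995].

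Our approach follows the axiomatic treatments of maximum entropy by Shore and Johnson [1980] and Paris and Vencovská [1990]. Conservation is a relative of the obstinacy principle and of Nash's [1950] independence of irrelevant alternatives. The step from cancellation to additivity is the classical one of Kraft et al. [1959] and Scott [1964]. Replication is also used to obtain additive forms by Young [1975] and Tikochinsky et al. [1984]. The procedure in lemma 2 follows those for $Z^+$ and $Z^*$, and is in the style of Knuth's [1977] generalization of Dijkstra's algorithm.

## 6 Conclusion

For systems that totally preorder the worlds, Symmetry and Cases make summation a consequence of Inheritance. With Parsimony and Conservation, the only remaining freedom is one function of two arguments. Maximal ignorance on the integer scale then selects $\kappa^*$, while Redundancy on flat databases selects lexicographic closure. Our proofs apply the postulates to all finite databases with background knowledge. They do not classify systems that are defined only on a fragment, such as Horn databases, or that order the worlds partially.

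## A Proofs

Under Symmetry, every world is tied with its image under an automorphism, since otherwise iterating the automorphism would give a strict cycle. Symmetry also lets us reorder and regroup products, so Inheritance applies to any factor. We write $K^m$ for the product of $m$ copies of $K$.

**Lemma 1 (Balance)** *Assume Symmetry and Cases, let $K$ be consistent, and let $\vec\omega,\vec\nu\in\Omega^m$.*

*(a) If each default is verified equally often and falsified equally often in the two tuples, then $\vec\omega\sim\vec\nu$ in $K^m$.*

*(b) Assume also Parsimony. If each default is falsified at most as often in $\vec\nu$ as in $\vec\omega$, then $\vec\nu\preceq\vec\omega$ in $K^m$.*

**Proof:** Let $G$ be the group of families $g=(g_d)_{d\in\Delta}$ of permutations of $\{1,\dots,m\}$. Define a database $Q$ with worlds $G\times\Omega^m$ and defaults $(d,k)$, for $d\in\Delta$ and $1\le k\le m$. The default $(d,k)$ has strength $\delta_d$. Its status at $(g,\vec\omega)$ is the status of $d$ at $\omega_{g_d(k)}$.

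Put $X_g=\{g\}\times\Omega^m$. Then $Q|X_1$ is isomorphic to $K^m$. Since adding worlds preserves consistency, $Q$ is consistent.

Substitution in the definition shows that $Q$ has the following automorphisms.

- For $h\in G$, the map $A_h$ sends $(g,\vec\omega)$ to $(gh^{-1},\vec\omega)$ and $(d,k)$ to $(d,h_d(k))$.
- For a permutation $\sigma$, the map $B_\sigma$ sends $(g,\vec\omega)$ to $\big(\sigma g,(\omega_{\sigma^{-1}(k)})_k\big)$ and fixes every default. Here $(\sigma g)_d=\sigma g_d$.

Given a default $(d,k)$ and $g,g'\in G$, take $\sigma=g'_dg_d^{-1}$ and $h=(g')^{-1}\sigma g$. Then $h_d$ is the identity and $\sigma gh^{-1}=g'$. So $A_hB_\sigma$ fixes $(d,k)$ and maps $X_g$ onto $X_{g'}$. The $X_g$ are therefore indistinguishable cases. By Cases, it suffices to compare $(1,\vec\omega)$ with $(1,\vec\nu)$ in $Q$.

The automorphisms $A_h$ give $(1,\vec\omega)\sim(g,\vec\omega)$ for every $g$.

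For (a), choose each $g_d$ so that $d$ has the same status at $\omega_{g_d(k)}$ as at $\nu_k$, for all $k$. Then $(g,\vec\omega)$ and $(1,\vec\nu)$ agree on every default of $Q$. Exchanging just these two worlds is an automorphism, so they are tied.

For (b), choose each $g_d$ so that $\omega_{g_d(k)}$ falsifies $d$ whenever $\nu_k$ does. Parsimony gives $(1,\vec\nu)\preceq(g,\vec\omega)$. □

**Proof of Theorem 1 (Summation):** We use Motzkin's transposition theorem. For finitely many rational vectors $p_i,q_j$, there is a rational $\eta$ with all $\eta\cdot p_i>0$ and all $\eta\cdot q_j\ge0$, unless some non-negative rational combination of the vectors, with a positive coefficient on some $p_i$, is zero.

Let $s(\omega)\in\{0,1\}^{2|\Delta|}$ record which defaults $\omega$ verifies and which it falsifies. Take as the $p_i$ the vectors $s(\nu)-s(\omega)$ with $\omega\prec_K\nu$, and as the $q_j$ those with $\omega\sim_K\nu$. A solution $\eta$, scaled to be integral, represents $\preceq_K$ as required.

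Suppose that there is no solution. Clearing denominators gives pairs $\omega_k\preceq_K\nu_k$ for $k=1,\dots,m$, at least one of them strict, with $\sum_k s(\omega_k)=\sum_k s(\nu_k)$. Change one coordinate at a time and apply Inheritance. This gives $\vec\omega\prec\vec\nu$ in $K^m$, contradicting lemma 1(a).

Under Parsimony, let $s$ record falsifications only, and include the unit vectors among the $q_j$. If there is no solution, we obtain pairs as before with $\sum_k s(\nu_k)\le\sum_k s(\omega_k)$ in every coordinate. Again $\vec\omega\prec\vec\nu$, contradicting lemma 1(b). □

**Proof of Theorem 2 (Realization):** Define the *type* of a default in any database to be $(\delta_d,|V_d|/|\Omega|,|F_d|/|\Omega|)$. Give each type that occurs in $K$ its prescribed weight $\eta_d$, and every other type weight 0.

On an arbitrary consistent database, start with these weights and proceed in rounds. In each round, let $\kappa(\omega)$ be the total weight of $F[\omega]$, and add 1 to the weight of every default that $\kappa$ does not accept.

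List the defaults as in the toleration test. When $d$ is raised, its weight before the raise is at most $\kappa(F_d)\le\kappa(V_d)$. This is at most the total weight of the earlier defaults. By induction along the list, all weights stay bounded. So they eventually stop changing, and the final $\kappa$ accepts every default. This defines a system. It satisfies Symmetry and Parsimony, and on $K$ no weight is ever raised.

Passing to a product preserves types. Whether a default is accepted in the product depends only on the weights in its own factor. So the weights in the product equal those in the factors at every round, which gives Inheritance.

Let $X$ be an indistinguishable case. The automorphisms of definition 4 show that restriction to $X$ preserves types. At every round $\kappa$ is invariant under automorphisms, so $\kappa(V_d\cap X)=\kappa(V_d)$ and $\kappa(F_d\cap X)=\kappa(F_d)$. By induction, the same defaults are raised with and without the restriction. This gives Cases. □

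**Proof of Proposition 1 (The Role of Cases):** (a) Symmetry and Parsimony follow from (1). Cases follows from Conservation, as noted after definition 6.

(b) Let $P_\epsilon$ maximize entropy subject to $P(F_d)\le\epsilon^{\delta_d+1}P(V_d)$ for all $d$. A consistent database has a strictly positive feasible distribution, so $P_\epsilon$ is unique and strictly positive. The system puts $\omega\preceq\nu$ if $P_\epsilon(\nu)/P_\epsilon(\omega)$ has a finite limit as $\epsilon\to0$, along a fixed ultrafilter so that limits exist. The constraints ensure that every default is accepted.

Uniqueness gives Symmetry. In a product the constraints concern only the two marginals, so the maximizer is the product of the maximizers. This gives Inheritance.

Given indistinguishable cases, symmetry makes $P_\epsilon(V_d\cap X)$ and $P_\epsilon(F_d\cap X)$ the same for all cases $X$. So $P_\epsilon(\cdot\mid X)$ is feasible for $K|X$, for every $X$. If it were not the maximizer for $K|X$, replacing it by that maximizer would keep the whole distribution feasible and raise its entropy. This gives Cases.

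(c) Call $A\subseteq\Delta$ *free* if, for all worlds $\omega,\nu$, some world agrees with $\omega$ on $A$ and with $\nu$ outside $A$. Free sets are closed under complement and intersection, so the minimal nonempty ones partition $\Delta$ into blocks. Rank a world by the sum, over the blocks $B$, of its $\kappa^+$ rank in $(\Omega,B)$.

A default in $B$ is accepted, because its best verifier for $(\Omega,B)$ can be combined with a normal world outside $B$. Symmetry and Parsimony are clear. Inheritance holds because the blocks of a product are those of its factors.

Now take $\{\top\to x,\top\to y,\top\to z\}$ with background $x\vee y\vee z$. There is one block, so $xyz$ is lowest and the other six worlds are tied. In any sum of scores, $xyz\prec\bar xyz$ would force $x\bar yz\prec\bar x\bar yz$. □

**Lemma 2 (Construction)** *For every penalty rule $\pi$ and consistent $K$, equation (2) has a unique solution. The resulting assignment is regular.*

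**Proof:** We settle the defaults one at a time, giving each a value $x_d$ and a weight $\eta_d$. Call $(d,\omega)$ *available* if $d$ is unsettled, $\omega\in V_d$, and every member of $F[\omega]$ is settled. Its *cost* is $\sum_{c\in F[\omega]}\eta_c$. By the toleration test, some pair is available as long as a default is unsettled. Choose a cheapest pair $(d,\omega)$, let $x_d$ be its cost, and put $\eta_d=\pi(x_d,\delta_d)$.

A pair that becomes available when $d$ is settled costs at least $\eta_d>x_d$. So the successive values $x_d$ do not decrease.

At the end put $\kappa(\omega)=\sum_{c\in F[\omega]}\eta_c$. Let $\omega$ verify $d$. Either $(d,\omega)$ was available when $d$ was settled, or $\omega$ falsifies some $c$ settled later, and then $\kappa(\omega)\ge\eta_c>x_c\ge x_d$. In both cases $\kappa(\omega)\ge x_d$. Hence $\kappa(V_d)=x_d$, and $\kappa$ solves (2).

Let $\kappa'$ be any solution, with $x'_c=\kappa'(V_c)$ and $\eta'_c=\pi(x'_c,\delta_c)$. Suppose that $\eta'=\eta$ on the defaults settled before $d$. The chosen pair shows that $x'_d\le x_d$. Let $e$ minimize $x'_e$ among the defaults then unsettled, and let $\omega$ be a $\kappa'$-minimal verifier of $e$. Every $c\in F[\omega]$ has $x'_c<\eta'_c\le x'_e$, and so is already settled. Thus $(e,\omega)$ is available at cost $x'_e$, and $x_d\le x'_e\le x'_d$. So $\eta'_d=\eta_d$, and by induction $\kappa'=\kappa$. (With maxima in place of sums, the same argument applies to (1).)

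Normal worlds have rank 0, and $\kappa(F_d)\ge\eta_d>\kappa(V_d)$ shows that $d$ is accepted. Positive weights give (R3). An isomorphic image of a solution, the sum of two solutions on a product, and the restriction of a solution to a harmless set all solve (2). Uniqueness gives (R1), (R2) and (R4). □

**Lemma 3 (Common Scale)** *A system satisfying Symmetry, Inheritance, Parsimony and Conservation is induced by a regular assignment with values in some ordered abelian group.*

**Proof:** Write $o$ for a normal world of any database. By Parsimony, normal worlds are minimal, and the choice among them never matters below. On pairs consisting of a consistent database and one of its worlds, define
$$(K,\omega)\le(L,\nu)\iff(\omega,o)\preceq_{K\otimes L}(o,\nu),$$
$$(K,\omega)+(L,\nu)=\big(K\otimes L,(\omega,\nu)\big).$$
By Symmetry, $\le$ is total and isomorphic pairs are equivalent. It is transitive: by Inheritance, the comparisons among three pairs are those among $(\omega,o,o)$, $(o,\nu,o)$ and $(o,o,\mu)$ in a triple product. Up to isomorphism, addition is associative and commutative, and the database with one world and no defaults is its zero.

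The inequality $(K,\omega)+(M,\mu)\le(L,\nu)+(M,\mu)$ means that
$$(\omega,\mu,o,o)\preceq(o,o,\nu,\mu)\quad\text{in } K\otimes M\otimes L\otimes M.$$
Exchanging the copies of $M$ ties the right side with $(o,\mu,\nu,o)$. By Inheritance, the inequality is therefore equivalent to $(K,\omega)\le(L,\nu)$.

The equivalence classes thus form a totally ordered cancellative commutative monoid. It embeds in its ordered group of differences $\Gamma$. Let $\kappa_K(\omega)$ be the class of $(K,\omega)$. Then $\kappa_K(o)=0$. Since $(o,\nu)\sim(\nu,o)$ in $K^2$, Inheritance shows that $\kappa_K$ induces $\preceq_K$. In particular $\Gamma$ is nontrivial, and (R1)–(R3) hold.

For (R4), let $X$ be harmless. It contains a minimal world $o$, which is normal because every default is accepted. By (R2), $X\times\Omega$ is harmless in $K^2$. For $\omega\in X$ we have $(\omega,o)\sim(o,\omega)$ in $K^2$, hence also in $(K|X)\otimes K$ by Conservation. This says that $\kappa_{K|X}(\omega)=\kappa_K(\omega)$. □

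In lemmas 4–7 we fix a regular assignment. Its orders satisfy Symmetry, Inheritance, Parsimony and Conservation, and hence Cases.

For a consistent $K$, form $\hat K$ by adding, for each $A\subseteq\Delta$, a world $\langle A\rangle$ that falsifies exactly $A$ and verifies nothing. Write $\langle d\rangle$ for $\langle\{d\}\rangle$. Define the *weight* of $d$ in $K$ by
$$\eta_K(d)=\kappa_{\hat K}(\langle d\rangle).$$

**Lemma 4 (Weights)** *We have $\kappa_K(\omega)=\sum_{d\in F[\omega]}\eta_K(d)$ and $\eta_K(d)>\kappa_K(V_d)$. Weights are preserved by isomorphisms, by harmless restrictions, and by passing to a product.*

**Proof:** The set $\Omega$ is harmless in $\hat K$, because it contains a normal world and all verifiers. So $\kappa_{\hat K}$ extends $\kappa_K$. Acceptance of $d$ in $\hat K$ gives the inequality.

Normal worlds have rank 0 by (R3). If $F[\omega]=\{d_1,\dots,d_m\}$ with $m\ge1$, then the $m$-tuples
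$$(\omega,\langle\emptyset\rangle,\dots,\langle\emptyset\rangle)\quad\text{and}\quad(\langle d_1\rangle,\dots,\langle d_m\rangle)$$
falsify each default equally often. By lemma 1(b) they are tied in $\hat K^m$, and (R2) gives the sum formula.

Isomorphisms preserve weights by (R1). If $X$ is harmless in $K$, then $X$ together with the added worlds is harmless in $\hat K$. The restriction to this set is $\widehat{K|X}$, so $\eta_{K|X}=\eta_K$.

By (R2), the worlds of $K\otimes L$ form a harmless set in $\hat K\otimes\hat L$. So these two databases have the same weights. For a default $d$ of $K$, the world $(\langle d\rangle,\langle\emptyset\rangle)$ falsifies only $d$ and has rank $\eta_K(d)$. The sum formula in $\hat K\otimes\hat L$ gives $\eta_{K\otimes L}(d)=\eta_K(d)$. □

A *skeleton* $S$ is a finite set of defaults with strengths, together with a subset $S_d$ for each default $d$, such that the relation $c\in S_d$ is acyclic. We regard it as a database with the following worlds: a world $o$ that neither verifies nor falsifies anything, and for each $d$ a world $v_d$ that verifies only $d$ and falsifies exactly $S_d$. By the toleration test it is consistent.

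A set $A$ of defaults is *closed* if $S_d\subseteq A$ for all $d\in A$. It then carries a skeleton $S{\restriction}A$. We write $S\sqcup T$ for the disjoint union of skeletons.

**Lemma 5 (Skeletons)** *Choose a minimal verifier $\omega_d$ of each default of $K$, and put $S_d=F[\omega_d]$. Then $S$ is a skeleton and $\eta_S=\eta_K$. Moreover, the weights in a disjoint union of skeletons are those in its parts.*

**Proof:** If $c\in S_d$, then $\kappa_K(V_c)<\eta_K(c)\le\kappa_K(V_d)$. So the relation is acyclic.

Form $K'$ by adding the worlds of $S$ to $K$. By (R3), $v_d$ and $\omega_d$ have equal rank in $K'$. So $\Omega$ contains a minimal verifier of each default of $K'$, as well as a normal world, and is harmless. Hence $\kappa_{K'}$ extends $\kappa_K$. It follows that $\omega_d$, and with it $v_d$, is a minimal verifier in $K'$. The worlds of $S$ are therefore harmless too, and $\eta_K=\eta_{K'}=\eta_S$.

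For the last claim, apply this to $S\otimes T$ with the minimal verifiers $(v_d,o)$ and $(o,v_e)$. The resulting skeleton is $S\sqcup T$, and lemma 4 applies. □

**Lemma 6 (Locality)** *If $A$ is closed in a skeleton $S$, then $\eta_S(c)=\eta_{S\restriction A}(c)$ for all $c\in A$.*

**Proof:** Let $T$ be the disjoint union of $S$ with a copy of $S{\restriction}A$ on a new set $A'$. Let $\tau$ exchange each $c\in A$ with its copy $c'$ and fix the other defaults. Form $M$ from $T$ by adding, for each $d\notin A\cup A'$, a world $v'_d$ that verifies only $d$ and falsifies exactly $\tau(S_d)$.

Since $A$ is closed, $\tau$ extends to an automorphism of $M$. It fixes $o$, exchanges $v_c$ with $v_{c'}$, and exchanges $v_d$ with $v'_d$. So $v_d$ and $v'_d$ have equal rank, and the worlds of $T$ are harmless in $M$. By lemmas 4 and 5,
$$\eta_S(c)=\eta_T(c)=\eta_M(c)=\eta_M(c')=\eta_T(c')=\eta_{S\restriction A}(c).\qquad\square$$

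**Lemma 7 (Uniformity)** *Let $d$ be a default of $K$ and $e$ a default of $L$. If $\delta_d=\delta_e$ and $\kappa_K(V_d)=\kappa_L(V_e)$, then $\eta_K(d)=\eta_L(e)$.*

**Proof:** Take skeletons $S$ of $K$ and $T$ of $L$ as in lemma 5. Let $A$ and $B$ be the least closed sets containing $S_d$ and $T_e$ respectively. By acyclicity, $d\notin A$ and $e\notin B$.

Form $M$ from $(S{\restriction}A)\sqcup(T{\restriction}B)$ by adding a default $r$ of strength $\delta_d$ and two worlds $v,v'$. Both verify only $r$. The world $v$ falsifies exactly $S_d$, and $v'$ falsifies exactly $T_e$. No other world verifies or falsifies $r$. Listing $r$ last shows that $M$ is consistent.

In any skeleton obtained from $M$ by lemma 5, the sets $A$ and $B$ are closed and carry $S{\restriction}A$ and $T{\restriction}B$. By lemmas 5 and 6, $\eta_M$ agrees with $\eta_K$ on $A$ and with $\eta_L$ on $B$. Therefore
$$\kappa_M(v)=\kappa_K(V_d)=\kappa_L(V_e)=\kappa_M(v').$$
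So both $v$ and $v'$ are minimal verifiers of $r$.

Choose $v$ in lemma 5. In the resulting skeleton, $A\cup\{r\}$ is closed and carries a copy of $S{\restriction}(A\cup\{d\})$. Lemma 6 gives $\eta_M(r)=\eta_K(d)$. Choosing $v'$ instead gives $\eta_M(r)=\eta_L(e)$. □

**Proof of Theorem 3 (Classification):** By lemma 2, every $Z^\pi$ satisfies the four postulates. Conversely, a system that satisfies them comes from a regular assignment, by lemma 3. Put
$$\pi\big(\kappa_K(V_d),\delta_d\big)=\eta_K(d).$$
This is well defined by lemma 7. On pairs that do not arise, put $\pi(x,\delta)=x+\gamma$ for a fixed $\gamma>0$. By lemma 4, $\pi$ is a penalty rule and every $\kappa_K$ solves (2). By lemma 2, $\kappa_K=\kappa^\pi$. □

**Proof of Theorem 4 (Maximal Ignorance):** If $\pi(x,\delta)>x+\delta$, then $\kappa^\pi$ is admissible by (2) and regular by lemma 2. Conversely, take a regular assignment of admissible integer rankings. Admissibility in $\hat K$ gives $\eta_K(d)>\kappa_K(V_d)+\delta_d$. Define $\pi$ as in the last proof, with value $x+\delta+1$ on pairs that do not arise. Then $\kappa_K=\kappa^\pi$ for all $K$.

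Let $\eta$ and $\eta^*$ be the penalties of $\kappa^\pi$ and $\kappa^*$ on a given database. We show that $\eta^*_d\le\eta_d$ by induction on $\kappa^\pi(V_d)$. Let $\omega$ be a $\kappa^\pi$-minimal verifier of $d$. Every $c\in F[\omega]$ has $\kappa^\pi(V_c)<\eta_c\le\kappa^\pi(V_d)$, so the induction hypothesis gives
$$\kappa^*(V_d)\le\sum_{c\in F[\omega]}\eta^*_c\le\sum_{c\in F[\omega]}\eta_c=\kappa^\pi(V_d).$$
Hence $\eta^*_d\le\kappa^\pi(V_d)+\delta_d+1\le\eta_d$. Summing over falsified defaults gives $\kappa^*\le\kappa^\pi$. □

**Proof of Theorem 5 (Lexicographic Closure):** None of the constructions above introduces a new strength. So theorem 3 holds for systems on flat databases, and we write $\pi(x)$ for $\pi(x,0)$. Put $u_0=\pi(0)$ and $u_{i+1}=\pi(u_i)$. Consider the condition
$$\pi(u_i+u_{j_1}+\dots+u_{j_n})=u_{i+1}\quad\text{for all } i,n\ge0 \text{ and } j_1,\dots,j_n\le i.\tag{3}$$

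*Redundancy implies (3).* Take the skeleton with defaults $c_0,\dots,c_i,d,d'$, where $S_{c_0}=\emptyset$, $S_{c_{j+1}}=\{c_j\}$ and $S_d=S_{d'}=\{c_i\}$. Add the worlds $\langle d\rangle$ and $\langle d'\rangle$. The penalty of $c_j$ is $u_j$, and the two added worlds are tied at rank $u_{i+1}$. Every order that accepts these defaults has
$$v_{c_0}\prec\dots\prec v_{c_i}\prec v_d.$$

Now add defaults $e_1,\dots,e_n$ one at a time. The only verifier of $e_k$ is $v_{c_{j_k}}$, and its only falsifier is $v_d$. By the displayed chain, each $e_k$ is redundant and preserves consistency. The worlds $\langle d\rangle$ and $\langle d'\rangle$ agree on each $e_k$, so they remain tied.

In the final database, $c_j$ still has penalty $u_j$ and $e_k$ has penalty $u_{j_k}$. The ranks of $\langle d\rangle$ and $\langle d'\rangle$ are therefore the two sides of (3).

*Condition (3) implies that $Z^\pi$ is lexicographic closure.* Since $\pi(x)>x$, condition (3) makes $u_{i+1}$ larger than every finite sum of terms from $u_0,\dots,u_i$. So $\kappa(\omega)=\sum_{d\in F[\omega]}u_{z(d)}$ induces the lexicographic order. We check that it solves (2).

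If $z(d)=0$, then $d$ has a normal verifier and $\pi(\kappa(V_d))=u_0$. If $z(d)=i+1$, then by (1) every verifier of $d$ falsifies a default of level at least $i$, and some verifier falsifies none of higher level. So $\kappa(V_d)$ is a sum of the kind in (3), and $\pi(\kappa(V_d))=u_{i+1}$. By lemma 2, $\kappa=\kappa^\pi$.

*Lexicographic closure satisfies the postulates.* Let $\Gamma=\mathbb Z[t]$, with a polynomial positive when its leading coefficient is positive. Put $\pi(0)=1$, and $\pi(x)=t^{1+\deg x}$ for $x>0$. This rule satisfies (3) with $u_i=t^i$. So lexicographic closure is a system $Z^\pi$ and satisfies the first four postulates.

Deleting a redundant default from a flat database leaves the admissible rankings unchanged. It therefore leaves $\kappa^+$ and the levels of the other defaults unchanged. The deleted default contributes equally to two worlds that agree on it, so Redundancy holds. □
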